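# Asymmetric Complexities and Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replace the random signs in the Rademacher complexity by independent copies of any nondegenerate zero-mean variable. For every such variable and every odd Lipschitz function $A$, we find the exact factor by which composition with $A$ can increase the complexity. The same factor is optimal for every Lipschitz $A$ with $A(0)=0$ on uniformly bounded classes, up to a remainder that vanishes as the sample grows. With no remainder, the classical bound of twice the Lipschitz constant can fail, while three times the Lipschitz constant always suffices.

## Introduction

**Definition 1 (General complexity)** *Let $\mu\neq\delta_0$ be a distribution on $\mathbb R$ with zero mean, and let $r_1,\dots,r_l$ be independent with distribution $\mu$. The* empirical complexity *of a real-valued class $F$ on a sample $x_1,\dots,x_l$ is*

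$$\hat C_l(F)=\mathbb E_r\left[\sup_{f\in F}\frac2l\left|\sum_{i=1}^l r_if(x_i)\right|\right].$$

Random signs give the Rademacher complexity, and normal variables give the Gaussian one [3]. The following form of the contraction principle of Ledoux and Talagrand [6, Theorem 4.12] is proved by Ambroladze and Shawe-Taylor [1].

**Theorem 1** *Let $\mu$ be symmetric, and let $A:\mathbb R\to\mathbb R$ be $L$-Lipschitz with $A(0)=0$. Then*

$$\hat C_l(A\circ F)\le 2L\,\hat C_l(F).$$

*If $A$ is odd, $2L$ can be replaced by $L$.*

In [1] both assertions are stated for all zero-mean $\mu$. The argument there pairs $r_i$ with $-r_i$, and the journal version [2] assumes symmetry. For general $\mu$, symmetrization gives the constants $4L$ and $2L$.

The closest recent work we know is that of Khribch and Chérief-Abdellatif [5]. They avoid symmetrization by replacing centred coefficients with variables that dominate them in the convex order, so the two sides of their inequality carry different distributions. Kashlak [4] refines the symmetrization inequality by an additive term that measures asymmetry.

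**Question:** With the same $\mu$ on both sides, what exactly does asymmetry cost in the Lipschitz property?

## Lipschitz property for asymmetric complexity

**Definition 2 (Asymmetry)** *Let $q$ be the nonincreasing function on $(0,1)$ whose distribution under Lebesgue measure is $\mu$. Put*

$$T(p)=\int_0^p q(u)\,du,\qquad \rho=\rho(\mu)=\sup_{0<p<1}\frac{T(p)}{T(p)+T(1-p)}.$$

The function $T$ is concave, vanishes at $0$ and $1$, and is positive in between. Reflecting $\mu$ replaces $T(p)$ by $T(1-p)$. Hence $1/2\le\rho\le1$, and $\rho=1/2$ exactly when $\mu$ is symmetric.

For a two-point distribution, $\rho$ is the larger of the two probabilities. If $\mu$ is bounded on exactly one side, letting $p$ tend to $0$ or $1$ gives $\rho=1$. This covers the centred Poisson and exponential distributions.

**Definition 3 (Ascent and descent)** *For a nonconstant Lipschitz function $A$, let $a,b\ge0$ be the smallest numbers such that*

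$$-b(t-s)\le A(t)-A(s)\le a(t-s)\qquad\text{for all }s<t.$$

*Thus $L=\max\{a,b\}$ is the Lipschitz constant. Put*

$$K=K(A,\mu)=\max\{L,\ (a+b)\rho\}.$$

**Theorem 2** *If $A$ is odd, then for every class $F$ and every sample*

$$\hat C_l(A\circ F)\le K\,\hat C_l(F).$$

*For each $\mu$ and each odd $A$, no smaller constant works for all classes and sample sizes.*

So the constant $L$ is valid for all odd functions if and only if $\mu$ is symmetric. For a given odd function, it is valid for all distributions if and only if the function is monotone.

**Theorem 3** *For each $\mu$ there is a sequence $\varepsilon_l\to0$, with $\varepsilon_l\le\sigma/\sqrt l$ if $\mu$ has variance $\sigma^2$, such that the following holds. If $A(0)=0$ and $|f|\le M$ for all $f\in F$, then*

$$\hat C_l(A\circ F)\le K\,\hat C_l(F)+2LM\varepsilon_l .$$

*The constant $K$ is optimal for each $\mu$ and $A$. Namely, if $0\le C<K$, there are $\delta>0$ and uniformly bounded finite classes $F_l$ on $l$ points such that $\hat C_l(A\circ F_l)\ge C\,\hat C_l(F_l)+\delta$ for all large $l$.*

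We always have $K\le2L$. Nevertheless, the first assertion of Theorem 1 does not extend to all $\mu$.

**Theorem 4** *(i) If $A(0)=0$, then for every $\mu$, every class and every sample*

$$\hat C_l(A\circ F)\le \min\{2K,\ 3L\}\,\hat C_l(F).$$

*(ii) There are a zero-mean $\mu$, a $1$-Lipschitz $A$ with $A(0)=0$, a sample and a finite class $F$ such that*

$$\hat C_l(A\circ F)>2\,\hat C_l(F).$$

The case $\rho=1$ gives a Lipschitz property for uniform deviations themselves. For an independent sample of size $l$ from a distribution $D$, with empirical mean $\hat{\mathbb E}$, write

$$\Delta_l(F)=\mathbb E\sup_{f\in F}\left|\hat{\mathbb E}[f]-\mathbb E_D[f]\right|.$$

**Theorem 5** *Let $F$ be a countable class of measurable functions bounded in absolute value by $M$. Then*

$$\Delta_l(A\circ F)\le(a+b)\,\Delta_l(F)+\frac{4LM}{\sqrt l}.$$

*For each $A$, the constant $a+b$ cannot be reduced, even if the remainder is replaced by any term tending to zero.*

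Symmetrizing, applying Theorem 1 and desymmetrizing gives the leading constant $8L$, and concentration reduces this to $4L$. Theorem 5 gives at most $2L$, and exactly $L$ for monotone $A$.

## Proofs

Write $f_i=f(x_i)$, $Af=(A(f_i))_i$ and

$$\|y\|_F=\sup_{f\in F}|\langle y,f\rangle|,\qquad\text{so that}\qquad \hat C_l(F)=\tfrac2l\,\mathbb E\|r\|_F .$$

By separability of $\mathbb R^l$ and monotone convergence, we may assume in the upper bounds that $F$ is finite.

### Removing one coordinate

As in [1, 6], we remove $A$ from one coordinate at a time. In place of the pairing of $r_i$ with $-r_i$, we use the Hardy–Littlewood rearrangement inequality and two dependent copies of $r_i$.

Call a pair $\alpha,\beta\ge0$ *admissible* if

$$\alpha T(p)+\beta T(1-p)\ge\max\{aT(p),\ bT(1-p)\}\qquad\text{for }0\le p\le1.\tag{1}$$

The pair $(a,b)$ is admissible for every $\mu$. The pair $(L,0)$ is admissible for symmetric $\mu$.

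**Lemma 1** *There is an admissible pair with $\alpha+\beta=K$.*

*Proof.* The substitution $p\mapsto1-p$ exchanges $a$ with $b$ and $\alpha$ with $\beta$, so assume $a\ge b$. Dividing (1) by $T(p)+T(1-p)$, we see that it suffices to have

$$\alpha\theta+\beta(1-\theta)\ge\max\{a\theta,\ b(1-\theta)\}\qquad\text{for }1-\rho\le\theta\le\rho .$$

The right side is convex, so only the two endpoints need checking.

If $b\rho\le a(1-\rho)$, then $K=a$ and the pair $(a,0)$ works. Otherwise $\rho>1/2$ and $K=(a+b)\rho$. Take

$$\alpha=\rho\,\frac{a\rho-b(1-\rho)}{2\rho-1},\qquad \beta=\rho\,\frac{b\rho-a(1-\rho)}{2\rho-1}.$$

These numbers are nonnegative and have sum $K$. Both sides equal $a\rho$ at $\theta=\rho$, and both equal $b\rho$ at $\theta=1-\rho$. ∎

**Lemma 2** *Let $(\alpha,\beta)$ be admissible and let $r$ have distribution $\mu$. Put $r'=q(U)$ and $r''=q(1-U)$, where $U$ is uniform on $(0,1)$. For any finite family of pairs of real numbers $(c_f,t_f)$,*

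$$\mathbb E\max_f\big(c_f+rA(t_f)\big)\le\mathbb E\max_f\big(c_f+(\alpha r'-\beta r'')\,t_f\big).$$

*Proof.* Let $\varphi=\varphi(r)$ be the first index attaining the maximum on the left. Let $\tau_1<\dots<\tau_m$ be the distinct values of $t_f$, and put $p_k=\mathbb P(t_\varphi>\tau_k)$. Since $\mathbb Er=0$,

$$\mathbb E[rA(t_\varphi)]=\sum_{k<m}\big(A(\tau_{k+1})-A(\tau_k)\big)\,\mathbb E\big[r\,\mathbf 1\{t_\varphi>\tau_k\}\big].$$

An event $E$ of probability $p$ satisfies $\mathbb E[r\mathbf 1_E]\le T(p)$. Applying this to the complement gives $\mathbb E[r\mathbf 1_E]\ge-T(1-p)$. So by (1),

$$\mathbb E[rA(t_\varphi)]\le\sum_{k<m}(\tau_{k+1}-\tau_k)\big(\alpha T(p_k)+\beta T(1-p_k)\big).\tag{2}$$

List the indices in order of decreasing $t_f$, and assign to them consecutive subintervals of $(0,1)$ of lengths $\mathbb P(\varphi=f)$. Let $\psi$ be the index whose interval contains $U$. Then $\mathbb Ec_\psi=\mathbb Ec_\varphi$, and $\{t_\psi>\tau_k\}=\{U<p_k\}$ up to a null set. Moreover,

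$$\mathbb E\big[(\alpha r'-\beta r'')\mathbf 1\{U<p\}\big]=\alpha T(p)+\beta T(1-p).$$

The right side of (2) therefore equals $\mathbb E[(\alpha r'-\beta r'')t_\psi]$. Add $\mathbb Ec_\psi$, and bound the value at $\psi$ by the maximum. ∎

Now let the $r_i$ be independent with zero mean, possibly with different distributions, and let $(\alpha,\beta)$ be admissible for each of them. Let the functions $A_i$ have difference quotients in $[-b,a]$. Apply Lemma 2 to each coordinate in turn, conditionally on the others:

$$\mathbb E\max_f\Big(c_f+\sum_ir_iA_i(f_i)\Big)\le\mathbb E\max_f\big(c_f+\langle\alpha r'-\beta r'',f\rangle\big).\tag{3}$$

Here the pairs $(r_i',r_i'')$ are independent, so each of the vectors $r',r''$ has the distribution of $r$. Taking $c_f=0$ gives

$$\mathbb E\max_f\sum_ir_iA_i(f_i)\le(\alpha+\beta)\,\mathbb E\|r\|_F .\tag{4}$$

### The upper bounds in Theorems 2–4

Put $Z^\pm=\max_f\pm\langle r,Af\rangle$, so that $\|r\|_{A\circ F}=\max\{Z^+,Z^-\}$. The functions $A$ and $-A$ have the same $K$. By Lemma 1 and (4),

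$$\mathbb EZ^\pm\le K\,\mathbb E\|r\|_F .\tag{5}$$

*Theorem 2.* Replace $F$ by $F\cup(-F)$. Since $A$ is odd, neither complexity changes, and now $Z^+=Z^-$. Apply (5).

*Theorem 3.* Define

$$\varepsilon_l=\inf_g\left(\sqrt{\operatorname{Var}g(r_1)/l}+2\,\mathbb E|r_1-g(r_1)|\right),$$

where $g$ ranges over Borel functions with $\mathbb Eg(r_1)^2<\infty$. Truncation shows that $\varepsilon_l\to0$. When the variance is finite, $g(t)=t$ gives $\varepsilon_l\le\sigma/\sqrt l$.

Both $Z^\pm$ are $LM$-Lipschitz in each $r_i$. Replacing every $r_i$ by $g(r_i)$ changes them by at most $LMl\,\mathbb E|r_1-g(r_1)|$ in $L_1$. After this replacement their variances are at most $L^2M^2l\operatorname{Var}g(r_1)$, by the Efron–Stein inequality. Hence $\mathbb E|Z^\pm-\mathbb EZ^\pm|\le LMl\varepsilon_l$.

The bound now follows from (5) and the following inequality, valid for any two integrable variables:

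$$\mathbb E\max\{Z^+,Z^-\}\le\max\{\mathbb EZ^+,\mathbb EZ^-\}+\tfrac12\mathbb E|Z^+-\mathbb EZ^+|+\tfrac12\mathbb E|Z^--\mathbb EZ^-|.\tag{6}$$

*Theorem 4(i).* Adding the zero function to $F$ changes neither complexity and makes $Z^\pm\ge0$. Then $\max\{Z^+,Z^-\}\le Z^++Z^-$, which gives the constant $2K$.

For the constant $3L$, assume $L=1$. Let $\tilde r$ be an independent copy of $r$, and let $\epsilon_i$ be independent random signs. Put

$$d_i=\epsilon_i(r_i-\tilde r_i),\qquad c=\|r+\tilde r\|_F .$$

Swapping $r_i$ and $\tilde r_i$ shows that $(r+\tilde r,d)$ has the same distribution as $(r+\tilde r,r-\tilde r)$. By Jensen's inequality,

$$\mathbb E\|r\|_{A\circ F}\le\mathbb E\|d\|_{A\circ F},\qquad \mathbb Ec\ge\mathbb E\|r\|_F .$$

We cut the two one-sided maxima at the random level $c$. With $W^\pm=\max\{c,\ \max_f\pm\langle d,Af\rangle\}$ we have

$$\|d\|_{A\circ F}\le W^++W^--c .$$

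Given $r$ and $\tilde r$, the number $c$ is fixed and the $d_i$ are independent and symmetric. Apply (3) to $\pm A$ with $(\alpha,\beta)=(1,0)$, adding one index with zero vector and offset $c$. Since $A(0)=0$, this gives $\mathbb E_\epsilon W^\pm\le\mathbb E_\epsilon\max\{c,\|d\|_F\}$. Therefore

$$\mathbb E\|r\|_{A\circ F}\le2\,\mathbb E\max\{\|r+\tilde r\|_F,\ \|r-\tilde r\|_F\}-\mathbb Ec\le4\,\mathbb E\|r\|_F-\mathbb E\|r\|_F .$$

Theorem 4(i) is proved.

### Optimality of $K$

For $0<p<1$, let $B_n(p)$ be the set of vectors in $\{0,1\}^n$ with exactly $\lfloor pn\rfloor$ ones.

**Lemma 3** *Let $r\in\mathbb R^n$ have independent coordinates with distribution $\mu$. As $n\to\infty$, in $L_1$,*

$$\frac1n\max_{y\in B_n(p)}\langle r,y\rangle\to T(p),\qquad\frac1n\min_{y\in B_n(p)}\langle r,y\rangle\to-T(1-p).$$

*Proof.* Let $q_n$ be the nonincreasing quantile function of the empirical distribution of $r_1,\dots,r_n$. The two expressions are the integrals of $q_n$ over the initial and final subintervals of $(0,1)$ of length $\lfloor pn\rfloor/n$.

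If $\Phi_n$ and $\Phi$ are the empirical and true distribution functions, then

$$\mathbb E\int_0^1|q_n-q|=\int_{\mathbb R}\mathbb E|\Phi_n-\Phi| .$$

The integrand on the right tends to zero and is bounded by the integrable function $2\min\{\Phi,1-\Phi\}$. Dominated convergence finishes the proof. ∎

Choose $s<t$ such that $L'=|A(t)-A(s)|/(t-s)$ is close to $L$. Let

$$F_l=\{s\mathbf 1+(t-s)y:\ y\in B_l(1/2)\}.$$

Constant vectors contribute $o(1)$ to the complexity, by the law of large numbers. By Lemma 3, $\hat C_l(F_l)\to2(t-s)T(1/2)>0$, and $\hat C_l(A\circ F_l)$ tends to $L'$ times this limit. This handles every $C<L$.

If $K>L$, then $a,b>0$. Choose intervals $[s_1,t_1]$ and $[s_2,t_2]$, of lengths $h_1$ and $h_2$, over which $A$ has difference quotients $a'$ and $-b'$ close to $a$ and $-b$. Choose $w\in(0,1)$ such that

$$wh_1=(1-w)h_2=:h .$$

With $n=\lfloor wl\rfloor$, put

$$F_l=\big\{(s_1\mathbf 1+h_1y,\ \ t_2\mathbf 1-h_2z):\ y\in B_n(p),\ z\in B_{l-n}(p)\big\}.$$

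By Lemma 3, the maximum and minimum of $\langle r,f\rangle/l$ over $F_l$ tend to $\pm h\,(T(p)+T(1-p))$. The class $A\circ F_l$ consists of the vectors

$$\big(A(s_1)\mathbf 1+a'h_1y,\ \ A(t_2)\mathbf 1+b'h_2z\big),$$

in which $y$ and $z$ enter with the same sign. Hence

$$\hat C_l(F_l)\to2h\big(T(p)+T(1-p)\big),\qquad\liminf\hat C_l(A\circ F_l)\ge2h(a'+b')T(p).$$

Suitable choices of $p,a',b'$ make the ratio exceed any $C<(a+b)\rho$.

Theorems 2 and 3 are proved.

### Failure of the factor 2

Take

$$A(t)=\begin{cases}t+2,&t\le-1,\\ |t|,&t\ge-1.\end{cases}$$

This function is $1$-Lipschitz, equals $|t|$ on $[-1,1]$, and satisfies $|A(t)-t|\le2$ everywhere. We first show that the factor 2 would imply a stronger inequality.

**Lemma 4** *Suppose that $\rho(\mu)=1$ and that $\mathbb E\|r\|_{A\circ F}\le2\,\mathbb E\|r\|_F$ for all $l$ and all finite $F\subset\mathbb R^l$. Then for every finite $F$ and all real numbers $u_f,v_f$,*

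$$\mathbb E\max_f\big(|\langle r,Af\rangle|+u_f+v_f\big)\le2\,\mathbb E\max_f\max\{u_f+\langle r,f\rangle,\ v_f-\langle r,f\rangle\}.\tag{7}$$

*Proof.* Adding one constant to all the $u_f$ and $v_f$ changes both sides equally, so assume that they are nonnegative. Fix $p$ and put $\eta=T(1-p)/T(p)$. On $2n$ new coordinates, with noise vector $r^*$, define

$$G_f^+=\left\{\frac{(u_fy,\,-v_fz)}{nT(p)}:y,z\in B_n(p)\right\},\qquad G_f^-=\left\{\frac{(v_fy,\,-u_fz)}{nT(p)}:y,z\in B_n(1-p)\right\}.$$

For large $n$ all entries lie in $[-1,1]$, where $A$ is the absolute value. Lemma 3 gives the following limits in $L_1$:

- On each of $G_f^\pm$, the maximum of $\langle r^*,g\rangle$ tends to $u_f+\eta v_f$, and the minimum tends to $-(v_f+\eta u_f)$.
- On $G_f^+$, the maximum of $\langle r^*,Ag\rangle$ tends to $u_f+v_f$.
- On $G_f^-$, the minimum of $\langle r^*,Ag\rangle$ tends to $-(u_f+v_f)$.

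Apply the hypothesis to $\{(f,g):f\in F,\ g\in G_f^+\cup G_f^-\}$ and let $n\to\infty$. We obtain (7) with $u_f+\eta v_f$ and $v_f+\eta u_f$ on the right in place of $u_f$ and $v_f$. Since $\rho=1$, we can make $\eta$ arbitrarily small. ∎

It remains to violate (7). Fix $0<\lambda<1$. For an integer $m$, let $\mu$ be the distribution of

$$r_i=\Big(P_i-\frac{\lambda}{m}\Big)+m^2\Big(Q_i-\frac{\lambda}{m^4}\Big),$$

where $P_i$ and $Q_i$ are independent Poisson variables with means $\lambda/m$ and $\lambda/m^4$. This distribution is bounded below and unbounded above, so $\rho=1$.

Split $l=m+m^4$ coordinates into a block $J$ of size $m$ and a block $J'$ of size $m^4$. Put

$$N=\sum_{i\in J}P_i,\qquad N'=\sum_{j\in J'}Q_j,\qquad I=\mathbf 1\{N\ge1\},\qquad I'=\mathbf 1\{N'\ge1\}.$$

For every $m$, the variables $N$ and $N'$ are independent Poisson variables with mean $\lambda$. Let $\xi_i=r_i$ on $J$ and $\xi_j=r_j/m^2$ on $J'$. Below, $o(1)$ denotes a random variable that tends to zero in $L_1$ as $m\to\infty$.

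On $J$ we have $\xi_i=P_i-\lambda/m+\zeta_i$, where $\sum_J\mathbb E|\zeta_i|\le2\lambda/m$. On $J'$ we have $\xi_j=Q_j-\lambda/m^4+\zeta_j$, where the $\zeta_j$ are independent and centred with $\sum_{J'}\mathbb E\zeta_j^2=\lambda/m$. In each block, both the sum of these errors and their largest absolute value are $o(1)$.

Also $\mathbb E(\max_JP_i-1)^+\le\lambda^2/m$ and $\mathbb E(\max_{J'}Q_j-1)^+\le\lambda^2/m^4$. Consequently

$$\sum_J\xi_i=N-\lambda+o(1),\qquad\max_J\xi_i=I+o(1),\qquad\min_J\xi_i\ge-o(1),\tag{8}$$

and the same holds on $J'$ with $N'$ and $I'$.

To a vector $(y,z)\in\mathbb R^J\times[-2,2]^{J'}$ associate $f=(m^2y/2,\ z/2)$. Then

$$\frac2{m^2}\langle r,f\rangle=\sum_J\xi_iy_i+\sum_{J'}\xi_jz_j,\qquad\frac2{m^2}\langle r,Af\rangle=\sum_J\xi_iy_i+\sum_{J'}\xi_j|z_j|+o(1).$$

The last error is at most $4m^{-2}\sum_J|r_i|$, uniformly in $f$.

Let $F$ correspond to the following vectors, where $i\in J$, $j\in J'$, and $e_i,e_j$ are coordinate vectors.

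| $(y,z)$ | $2u_f/m^2$ | $2v_f/m^2$ |
|---|---|---|
| $0$ | $0$ | $0$ |
| $(2e_i,\mathbf 1)$ and $(\mathbf 1,2e_j)$ | $\lambda-2$ | $-\lambda$ |
| $-(2e_i,\mathbf 1)$ and $-(\mathbf 1,2e_j)$ | $-\lambda$ | $\lambda-2$ |

Multiply (7) by $2/m^2$. By (8), the maximum on the right is at most $X+o(1)$, where

$$X=\max\{0,\ 2I+N'-2,\ 2I'+N-2\}.$$

Since $\max_\pm|{\pm}s+t|=|s|+|t|$, the maximum on the left is at least $Y-o(1)$, where

$$Y=\max\{0,\ 2I+|N'-\lambda|-2,\ 2I'+|N-\lambda|-2\}.$$

Among the outcomes with $N+N'\le2$, the variable $X$ equals $1$ at $(N,N')=(1,1)$ and vanishes elsewhere. Also $X\le N+N'$ always. Hence

$$\mathbb EX=\lambda^2+O(\lambda^3)\qquad\text{as }\lambda\to0.$$

On the other hand, $Y\ge\lambda$ at $(1,0)$ and $(0,1)$, and $Y\ge1-\lambda$ at $(1,1)$. Hence

$$\mathbb EY\ge(3-\lambda)\lambda^2e^{-2\lambda}.$$

Choose $\lambda$ so small that $\mathbb EY>2\,\mathbb EX$. Then (7) fails for large $m$, so the hypothesis of Lemma 4 fails for some finite class.

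Theorem 4 is proved.

**Question:** What is the least $C$ such that $\hat C_l(A\circ F)\le CL\,\hat C_l(F)$ for all $\mu$, all $F$ and all $A$ with $A(0)=0$? Theorem 4 gives $2<C\le3$. We have not determined its value.

### Uniform deviations

Constants cancel in $\Delta_l$, so assume $A(0)=0$. Extend the sample to an infinite independent sequence, and let $N$ be an independent Poisson variable with mean $l$. Put

$$\Pi(f)=\sum_{i\le N}f(x_i)-l\,\mathbb E_D[f].$$

Suppose first that $F$ is a finite class of simple functions. On a common finite partition, $\Pi(f)=\sum_kr_kf_k$, where $f_k$ is the value of $f$ on cell $k$ and the $r_k$ are independent centred Poisson counts. The pair $(a,b)$ is admissible for every distribution, so (4), applied to $A$ and to $-A$, gives

$$\mathbb E\sup_f\pm\Pi(A\circ f)\le(a+b)\,\mathbb E\sup_f|\Pi(f)|.$$

Uniform approximation extends this to finite bounded classes, and monotone convergence extends it to countable ones.

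For any bounded $g$,

$$\big|\Pi(g)-l(\hat{\mathbb E}-\mathbb E_D)[g]\big|\le\|g\|_\infty|N-l|,\qquad\mathbb E|N-l|\le\sqrt l .$$

Since $a+b\le 2L$, the variables $Z^\pm=\sup_f\pm(\hat{\mathbb E}-\mathbb E_D)[A\circ f]$ satisfy

$$\mathbb EZ^\pm\le(a+b)\Delta_l(F)+3LM/\sqrt l .$$

Changing one sample point changes $Z^\pm$ by at most $2LM/l$. The Efron–Stein inequality gives $\operatorname{Var}Z^\pm\le L^2M^2/l$, and (6) yields the stated bound.

For optimality, let $D$ be uniform on $[0,1]$, and keep the notation of the two-block example. If $b=0$, use only the first block, with $w=1$, $h=h_1$ and $b'=0$. If $a=0$, replace $A$ by $-A$. Let $F$ consist of the functions

$$f=s_1+h_1\mathbf 1_S\ \text{ on }[0,w],\qquad f=t_2-h_2\mathbf 1_S\ \text{ on }(w,1],$$

where $S$ is a finite union of intervals with rational endpoints and total length at most $\eta$.

The term $h_1\mathbf 1_S$ on the first block contributes between $-h_1\eta$ and $h_1\hat{\mathbb E}[\mathbf 1_{[0,w]}]$ to $(\hat{\mathbb E}-\mathbb E_D)[f]$. The term $-h_2\mathbf 1_S$ on the second block contributes between $-h_2\hat{\mathbb E}[\mathbf 1_{(w,1]}]$ and $h_2\eta$. The contribution of the remaining fixed function tends to zero. Thus

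$$\limsup\Delta_l(F)\le h+O(\eta).$$

Choosing $S$ to cover the sample gives

$$\liminf\Delta_l(A\circ F)\ge(a'+b')h-O(\eta).$$

Take $\eta$ small and $a',b'$ close to $a,b$.

Theorem 5 is proved.

## The class of all Lipschitz functions

Let $H$ be the class of $L$-Lipschitz functions on $[0,1]$ that have a zero. For Rademacher variables, [1] bounds the complexity of $H$ by $2L$ times that of the constant function $\mathbf 1$, and asks whether the factor 2 is needed. It is not.

**Theorem 6** *For every $\mu$ and every sample in $[0,1]$,*

$$\hat C_l(H)\le\left(\tfrac12+\rho\right)L\,\hat C_l(\mathbf 1).$$

For symmetric $\mu$ the factor is $1$. It is attained in the example of [1], where $f(x)=Lx$ and all sample points equal $1$.

For the proof, put

$$S_-(t)=\sum_{x_i\le t}r_i,\qquad S_+(t)=\sum_{x_i>t}r_i .$$

If $f\in H$ and $f(z)=0$, then

$$\sum_ir_if(x_i)=\int_z^1f'(t)S_+(t)\,dt-\int_0^zf'(t)S_-(t)\,dt .$$

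Therefore

$$\|r\|_H\le L\int_0^1\max\{|S_-|,|S_+|\}\,dt=\frac L2\int_0^1\big(|S_++S_-|+|S_+-S_-|\big)\,dt .$$

The first term is $|\sum_ir_i|$ for every $t$. For the second, apply (4) and Lemma 1 to $F=\{\mathbf 1,-\mathbf 1\}$, with $A_i(s)=\pm s$ and $a=b=1$. This gives

$$\mathbb E|S_+(t)-S_-(t)|\le2\rho\,\mathbb E\Big|\sum_ir_i\Big| .$$

Taking expectations and integrating over $t$ gives the bound.

Theorem 6 is proved.
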